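\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE Using Spare Capacity Can Destabilize Every Non-Diagonal\\[4pt]
Cone Schedule on Three or More Queues}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a slotted processing system with $Q$ queues and workload $X$. A cone
schedule selects an available service vector $S$ maximizing $\ip{S}{\bB X}$, where
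$\bB$ is symmetric and positive-definite with nonpositive off-diagonal elements.
Such schedules are rate stable on the whole stability region. However, they withhold
service from a queue of negative weight, even when serving it would take nothing from
any other queue. We ask what happens if this spare capacity is used.

We prove that, for $Q\geq3$, the resulting \emph{non-idling} cone schedule is
universally stable if and only if $\bB$ is diagonal. For every other $\bB$ there is a
system without cross-traffic, with a constant environment and constant arrivals below
capacity, in which the workload grows linearly from a suitable initial state, however
ties are broken.

We also determine the worst-case loss under adversarial traffic traces. With
nonnegative service rates, the fraction $1/Q$ of the stability region is always
stabilized, and for $Q\geq6$ no fraction above $1/(Q-4)$ can be guaranteed over all
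matrices and systems. For crossbar packet switches, the guarantee over all sizes and
matrices is exactly $1/2$, the same as for an arbitrary maximal matching. Finally,
changing the weights only at workloads where one of them is negative gives a
non-idling schedule that is universally stable for every such $\bB$.
\end{abstract}

\section{Introduction}

Consider $Q$ queues that share a processing resource. In each time slot the
environment offers a finite set of service vectors, and the scheduler picks one of
them. The \emph{cone schedules} of \cite{RB} and \cite{RBM} give queue $q$ the weight
$(\bB X)_q$, where $X$ is the workload, and pick a vector of largest total weight.
They achieve maximal throughput whenever $\bB$ is symmetric and positive-definite with
nonpositive off-diagonal elements. Diagonal matrices give the MaxWeight schedules.
The off-diagonal elements couple the priorities of different queues.

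This coupling has a side effect. A short queue that is coupled to a long one has
negative weight, and the cone schedule then refuses to serve it. It refuses even if
the queue has a dedicated server, or if both of its ports in a switch are unused.

The question of this paper is whether that idling is needed. An operator would be
tempted to compute the cone schedule's choice and then hand any leftover capacity to
whichever queues can use it. In a switch, this means completing the selected matching
to a maximal one. In a given state, no queue is served less than before, and in a
single-hop system the extra work simply leaves. We show that this change can
nevertheless destroy stability.

\subsection{Related Work}

The stability of MaxWeight goes back to \cite{TE} and, for switches, to \cite{MMAW}.
It was extended by fluid methods in \cite{DP} and \cite{St}, and by trace-based
methods in \cite{AB}. The queue weights there are nonnegative, so in a single-hop
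system the question above does not arise.

Non-diagonal matrices were treated in \cite{RB} for switches, and in \cite{RBM} for
systems with cross-traffic and fluctuating environments. \cite{Me} proves stability
for weights that are gradients of suitable \emph{monotone} potentials. \cite{Le}
points out that the potential of a non-diagonal cone schedule is not monotone, and
gives sufficient conditions that cover such potentials. These theorems concern
schedules that maximize the signed weight, and which therefore idle the queues of
negative weight. \cite{NZJ} show, for priority-based routing, that refining the
priorities of a throughput optimal policy preserves its optimality. We know of no
earlier result on what added service does to a cone schedule.

Non-idling policies are known to be unstable in some multi-hop networks
\cite{KS,RS}, and so is MaxWeight \cite{BDW}. In those examples, served work moves on
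to another queue. In ours it leaves the system, and it affects the other queues only
through their weights. Our switch construction cycles through poor maximal matchings.
That idea comes from the analysis of greedy scheduling in \cite{DW}, \cite{JLS} and
\cite{Bi}. The difficulty here is to make these matchings have \emph{maximum} weight
for one fixed matrix. The matching lower bound of one half is due to \cite{DP}.

\subsection{Results Overview}

Throughout, time is slotted, traces are deterministic, stability means rate stability,
and $\bB$ belongs to the class of matrices described above.

Our main result, Theorem~\ref{th:main}, settles the question for every $\bB$. The
non-idling cone schedule is universally stable exactly when $\bB$ is diagonal or
$Q\leq2$. In all other cases there is an unstable system generated by three
nonnegative service vectors, with no fluctuation in the arrivals or the environment.

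Theorems~\ref{th:Q} and~\ref{th:switch} measure the loss when the matrix and the trace
are chosen adversarially. With nonnegative service rates, the guaranteed fraction of
the stability region is $(1+o(1))/Q$. In crossbar packet switches of unrestricted
size, the guarantee falls from $100\%$ to exactly $50\%$. A $9\times9$ switch can
already be unstable at any load above $2/3$.

Theorem~\ref{th:lift} gives a remedy. If the weights are computed from a suitably
lifted workload, spare capacity can be used freely. This follows the principle of
monotone potentials in \cite{Me}, and it also supplies the stable cases of
Theorem~\ref{th:main}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:idle} defines the
non-idling schedules. Section~\ref{sec:stable} treats the schedules that are stable.
Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:loss} quantifies
the loss of throughput. Section~\ref{sec:end} lists open questions.

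\section{The Processing Structure}\label{sec:model}

Vector inequalities and the positive part $y^+$ are componentwise, and $y>0$ means
that every component is positive. We write $|y|$ for the maximum norm.

In slot $t=0,1,\dots$ the environment is in a state $e(t)$ from a finite set $\cE$.
The scheduler selects $S(t)$ from a finite nonempty set $\cS^{e(t)}\subset\R^Q$, and
work $A(t)\geq0$ arrives at the end of the slot. Starting from any $X(0)\geq0$,
\begin{equation}\label{eq:dyn}
X(t+1)=[X(t)-S(t)]^+ + A(t).
\end{equation}
Negative service rates represent cross-traffic. Each $\cS^e$ is \emph{complete}:
replacing positive components of one of its vectors by zero gives a \emph{sub-vector}
that also belongs to $\cS^e$. This is the model of \cite{RBM}, in slotted time as in
\cite{RB}. Slots ensure that trajectories exist on cone boundaries under any
tie-breaking rule.

We assume only that the load $\rho=\lim_t t^{-1}\sum_{n<t}A(n)$ and the long-run
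proportions $\pi^e$ of the environment states exist. The system is \emph{stable} if
$X(t)/t\to0$. The stability region of \cite{RBM} is
\[
\cR=\Big\{\rho\geq0:\ \rho\leq\sum_{e\in\cE}\pi^e\sigma^e
\text{ for some }\sigma^e\in\operatorname{conv}\cS^e\Big\}.
\]
A scheduling rule on $Q$ queues is \emph{universally stable} if it is stable for all
service sets, all initial workloads, all traces with $\rho\in\cR$, and all ways of
breaking ties.

Put $h(y)=\sum_e\pi^e\max_{S\in\cS^e}\ip{S}{y}$. As in \cite[Section 5.1]{RBM},
\begin{equation}\label{eq:support}
\ip{\rho}{y}\leq\ip{\rho}{y^+}\leq h(y^+)\leq h(y)
\qquad\text{for }\rho\in\cR,\ y\in\R^Q.
\end{equation}
The last inequality follows by setting to zero the positive components of $S$ at which
$y$ is negative.

The matrix $\bB$ is always a \emph{Stieltjes matrix}, that is, symmetric and
positive-definite with nonpositive off-diagonal elements. Principal submatrices and
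Schur complements of Stieltjes matrices are Stieltjes. Their inverses are nonnegative
\cite{BP}, and so map positive vectors to positive vectors. Note that $X_q=0$ implies
$(\bB X)_q\leq0$.

\section{The Idling Issue}\label{sec:idle}

Call a service vector \emph{admissible} at $X$ if $S_q\leq0$ whenever $X_q=0$. Call it
\emph{maximal} if it is admissible and no other available admissible vector $S'$
satisfies $S'\geq S$. The cone schedule selects an admissible maximizer of
$\ip{S}{\bB X}$, which need not be maximal. For example, take two queues with
dedicated servers, $\cS=\{0,1\}^2$, and
$\bB=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. At $X=(10,3)$ the
weights are $(17,-4)$, and the second server idles.

\begin{definition}[Non-Idling Schedules]\label{def:ni}
Let $g(X)\geq0$ be a weight vector with $g_q(X)=0$ whenever $X_q=0$. The
\emph{non-idling schedule with weights $g$} selects a maximal vector that maximizes
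$\ip{S}{g(X)}$ over $\cS^e$. The \emph{non-idling cone schedule} is the case
$g(X)=(\bB X)^+$.
\end{definition}

Such a vector exists. By completeness some maximizer is admissible, and any maximal
vector above it is again a maximizer. Without cross-traffic, the definition describes
exactly the operator of the introduction.

\begin{proposition}[Using the Spare Capacity]\label{pr:topup}
Suppose that all service vectors are nonnegative. Then the non-idling cone schedule
may select $S$ if and only if $S$ is maximal and $S\geq\hat S$ for some $\hat S$ that
the cone schedule may select.
\end{proposition}

\begin{proof}
Let $y=\bB X$. By completeness and nonnegativity, $\ip{S}{y}$ and $\ip{S}{y^+}$ have
the same maximum over $\cS^e$. If $S\geq\hat S$, then
$\ip{S}{y^+}\geq\ip{\hat S}{y}$, so $S$ attains it. Conversely, given $S$, obtain
$\hat S$ by setting to zero the components at which $y$ is negative.
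\end{proof}

\section{Stable Schedules and their Geometry}\label{sec:stable}

The cone schedule descends the potential $\frac12\ip{X}{\bB X}$. Serving a queue of
negative weight moves the workload uphill, which is why the known proofs do not
tolerate extra service. We can remove this feature by passing to the monotone envelope
\[
\Phi(X)=\min_{Z\geq X}\tfrac12\ip{Z}{\bB Z}.
\]
Call the unique minimizer $\tilde X$ the \emph{lifted workload}, and put
$w(X)=\bB\tilde X$.

The function $\Phi$ is half the squared distance from $X$ to the nonpositive orthant,
in the norm defined by $\bB$. Hence it is continuously differentiable, with
$\nabla\Phi=w$. The optimality conditions are $w\geq0$ and $w_q(\tilde X_q-X_q)=0$. If
$w_q>0$, then $\tilde X_q=X_q$, and the signs of the off-diagonal elements give
$w_q\leq(\bB X)_q$. For nonzero $X\geq0$ we therefore have
\begin{equation}\label{eq:w}
0\leq w(X)\leq(\bB X)^+,\qquad w(X)\neq0,\qquad w(X)=\bB X\ \text{ if }\bB X\geq0.
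\end{equation}
Geometrically, fictitious work is added until the workload reaches the cone
$\{\bB X\geq0\}$, and the weights are read off there.

\begin{theorem}[Universally Stable Schedules]\label{th:lift}
For every Stieltjes matrix $\bB$, the following are universally stable:
\begin{enumerate}
\item[(a)] the cone schedule;
\item[(b)] the non-idling schedule with the lifted weights $w$;
\item[(c)] the non-idling cone schedule, provided that $\bB$ is diagonal or $Q\leq2$.
\end{enumerate}
\end{theorem}

Part (a) is the theorem of \cite{RBM}. We include it so that the stable and unstable
schedules are compared within one model. The proof uses a standard fluid limit, as in
\cite{DP}.

\begin{lemma}\label{le:fluid}
Let $g$ be continuous and positively homogeneous, and let each $S(t)$ maximize
$\ip{S}{g(X(t))}$ over $\cS^{e(t)}$. If the system is not stable, there is a Lipschitz
path $x(s)\geq0$, $s\in[0,1]$, with $x(0)=0\neq x(1)$, such that almost everywhere
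\[
\dot x=\rho-\sigma+\upsilon,\qquad \ip{\sigma}{g(x)}=h(g(x)),\qquad
\upsilon\geq0,\qquad \upsilon_q=0\ \text{ if }x_q>0.
\]
If the service vectors are nonnegative, then $\sigma\geq0$.
\end{lemma}

\begin{proof}
Write \eqref{eq:dyn} as $X(t+1)=X(t)+A(t)-S(t)+U(t)$, where $U(t)=[S(t)-X(t)]^+$ is
bounded. Choose $t_n\to\infty$ with $|X(t_n)|/t_n$ bounded away from zero, and divide
time and space by $t_n$. The cumulative arrivals and the occupation times of the
environment converge uniformly on $[0,1]$ to $\rho s$ and $\pi^es$. By the
Arzel\`a--Ascoli theorem, the cumulative sums of $S$ and $U$ converge uniformly along
a subsequence to Lipschitz functions. Let $\sigma$ and $\upsilon$ be their
derivatives, and let $x$ be the limit of the workloads.

If $x_q(s)>0$, then $U_q$ vanishes near the rescaled time $s$ for large $n$, so
$\upsilon_q(s)=0$. During the rescaled interval $[s,s+\delta]$, each selected vector
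maximizes $\ip{S}{g(x(s))}$ up to an error that vanishes as $n\to\infty$ and then
$\delta\to0$. Averaging over the interval gives $\ip{\sigma(s)}{g(x(s))}=h(g(x(s)))$
wherever the derivative $\sigma(s)$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lift}]
Let $V(X)=\frac12\ip{X}{\bB X}$ in (a) and $V=\Phi$ in (b). In both cases the weights
are $g=\nabla V$, and $g_q\leq0$ at empty queues. Along a path from
Lemma~\ref{le:fluid}, \eqref{eq:support} gives
\[
\frac{d}{ds}V(x)=\ip{\rho}{g(x)}-h(g(x))+\ip{\upsilon}{g(x)}\leq0.
\]
This contradicts $V(x(1))>0=V(x(0))$.

For (c), let $X\neq0$. If $\bB X\geq0$, which always holds for diagonal $\bB$, then
$w(X)=(\bB X)^+$. Otherwise $Q=2$ and $(\bB X)^+$ has at most one nonzero component,
so by \eqref{eq:w} it is a positive multiple of $w(X)$. Thus the schedules in (b) and
(c) coincide.
\end{proof}

\section{Instability of Non-Idling Cone Schedules}\label{sec:main}

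With three queues, $(\bB X)^+$ and $w(X)$ can point in different directions. We now
show that every nonzero off-diagonal element can be exploited, however small it is.

\begin{theorem}[Characterization of Universal Stability]\label{th:main}
Let $\bB$ be a $Q\times Q$ Stieltjes matrix. The non-idling cone schedule is
universally stable if and only if $\bB$ is diagonal or $Q\leq2$.

If $Q\geq3$ and $\bB$ is not diagonal, there are a system and an initial workload such
that:
\begin{enumerate}
\item the environment is constant, and the service set consists of three nonnegative
vectors and their sub-vectors;
\item $A(t)=\rho$ in every slot, with $\rho\in\theta\cR$ for some $\theta<1$;
\item under every tie-breaking rule, $\liminf_t X_q(t)/t>0$ for two of the queues.
\end{enumerate}
\end{theorem}

The mechanism is an oscillation. Queues 1 and 2 can be served by two efficient vectors
and one wasteful vector. A fast third queue fills up, and this distorts the weights of
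the other two. The schedule adjusts their workloads to the distorted weights. As soon
as it has done so, spare capacity drains the third queue and the distortion
disappears. Queues 1 and 2 now look so unbalanced that the wasteful vector is
selected. When balance is restored, the third queue fills again. Each cycle multiplies
the workload by a factor bounded away from one.

\subsection{Proof of Theorem~\ref{th:main}}

The stable cases are Theorem~\ref{th:lift}(c). Suppose that $Q\geq3$ and, after
relabeling, that $B_{13}<0$. Queues $4,\dots,Q$ will start empty and receive neither
traffic nor service. They do not affect the other weights, so we may take $Q=3$.

\subsubsection{Choosing Coordinates}

Write $X=(x,z)$ with $x\in\R^2$, and
\[
\bB=\begin{pmatrix}P&-\beta\\-\beta^{T}&c\end{pmatrix},\qquad
C=P-\frac{\beta\beta^T}{c}.
\]
Here $\beta\geq0$, $\beta_1>0$, and $P$ and $C$ are Stieltjes. The weights are
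$\bB X=(y,v)$, where
\begin{equation}\label{eq:yv}
v=cz-\ip{\beta}{x},\qquad y=Px-z\beta=Cx-\frac{v}{c}\,\beta.
\end{equation}
For $\delta>0$ define
\[
\nu=\beta+(0,\delta)>0,\qquad a=P^{-1}\nu>0,\qquad \tau=(\nu_2,-\nu_1),\qquad
b=\ip{\beta}{a}>0.
\]
Positive-definiteness gives $\ip{\beta}{P^{-1}\beta}<c$, so we can fix $\delta$ small
enough that $b<c$. Introduce the positive constants
\[
\mu=\ip{\tau}{\beta}=\delta\beta_1,\qquad p=\ip{\tau}{P\tau},\qquad
\tilde p=\ip{\tau}{C\tau}=p-\frac{\mu^2}{c},\qquad \ell=\frac{\mu b}{c\tilde p}.
\]
Since $\ip{\nu}{a}>0=\ip{\nu}{\tau}$, we can write $x=Wa+r\tau$ uniquely. The
coordinate $W$ measures the size of queues 1 and 2, and $r$ measures their imbalance.
We have $\ip{\beta}{x}=bW+\mu r$. By \eqref{eq:yv}, the imbalance $u=\ip{\tau}{y}$ of
their weights satisfies
\begin{equation}\label{eq:u}
u=pr-\mu z=\tilde p\,(r-\ell W)-\frac{\mu}{c}\,v.
\end{equation}

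\begin{lemma}\label{le:cone}
There is $k>0$ such that every component of $x$ and of $Cx$ is at least $kW$ whenever
$0\leq r\leq(\ell+k)W$.
\end{lemma}

\begin{proof}
We have $a>0$ and $Ca=(1-b/c)\beta+(0,\delta)>0$. Let $a'=a+\ell\tau$. Since
$\ip{\tau}{Cx}=\tilde p(r-\ell W)$, the vector $Ca'$ is orthogonal to $\tau$, so
$Ca'=\lambda\nu$. From $0<\ip{a'}{Ca'}=\lambda\ip{\nu}{a}$ we get $\lambda>0$. Hence
$Ca'>0$ and $a'=\lambda C^{-1}\nu>0$. So $x$ and $Cx$ are positive on the segment from
$a$ to $a'$, and the lemma follows by compactness and homogeneity.
\end{proof}

\subsubsection{Constructing the System}

Put $K=2(b+\mu\ell)/c$. Fix $L$ and $\epsilon>0$ such that
\begin{equation}\label{eq:const}
L>\max\Big\{\frac{3p}{\mu},\ \frac{4\mu+b}{c},\ \frac{25K}{\ell},\
\frac{10\tilde p\ell|\beta|}{ck}\Big\},\qquad
\epsilon\leq\min\Big\{1,\ \frac1{400\ell},\ \frac{p\ell}{4\ip{\nu}{a}}\Big\},
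\end{equation}
and let $\epsilon'=\epsilon/40$. The service set consists of
\[
S^0=(\bar\rho-3\tau,\ 0),\qquad S^1=(\bar\rho+\tau,\ 2L),\qquad
S^2=(\bar\rho+2\tau-\epsilon a,\ 2L)
\]
and their sub-vectors. The arrivals in every slot are $\rho=(\bar\rho-\epsilon'a,\ L)$.
We take $\bar\rho\in\R^2$ so large that the first two components of these four vectors
are positive. Then $\rho<(\bar\rho,3L/2)=\frac14S^0+\frac34S^1$, so $\rho\in\theta\cR$
for some $\theta<1$.

Call a state \emph{regular} if $y>0$, if $z\in\{L,2L,\dots\}$, and if $x$ exceeds the
first two components of every service vector. In a regular state only $S^0$, $S^1$ or
$S^2$ can be selected. Indeed, dropping the service of queue 1 or 2 loses weight, and
dropping that of queue 3 violates maximality. The effects of the three vectors are as
follows.
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
 &\text{change in }r&\text{change in }W&\text{next value of }z\\ \hline
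S^0&+3&-\epsilon'&z+L\\
S^1&-1&-\epsilon'&\max\{z-L,L\}\\
S^2&-2&\epsilon-\epsilon'&\max\{z-L,L\}
\end{array}
\end{equation}
Under the weights $(y,v^+)$, the vector $S^1$ exceeds $S^0$ by $4u+2Lv^+$, and $S^2$
exceeds $S^1$ by $u-\epsilon\ip{a}{y}$. Also $0<\ip{a}{y}\leq\ip{a}{Px}=W\ip{\nu}{a}$.
This gives the first two of the following rules for regular states.
\begin{enumerate}
\item[\bf I.] $S^0$ is selected if $2u+Lv^+<0$, and is not selected if $2u+Lv^+>0$.
\item[\bf II.] $S^2$ is selected if $u>\epsilon W\ip{\nu}{a}$.
\item[\bf III.] In a slot where $z$ changes, $u$ moves strictly in the opposite
direction to $z$. The weight $v$ moves strictly in the same direction as $z$, by less
than $2cL$.
\end{enumerate}
Rule III holds because in one slot $pr$ changes by at most $3p<\mu L$, and
$\ip{\beta}{x}$ changes by at most $3\mu+b<cL$.

\subsubsection{Following One Cycle}

Say that a cycle \emph{starts} in a slot if $z=L$, $0\leq r\leq\mu L/p$, and $S^0$ is
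selected.

\begin{lemma}\label{le:cycle}
Suppose that a cycle starts with $W=W_0$, where $W_0$ is sufficiently large in terms
of the constants above. Then within $4\ell W_0$ slots another cycle starts with
$W\geq(1+\epsilon\ell/10)W_0$. In between, both components of $x$ are at least
$0.99kW_0$.
\end{lemma}

\begin{proof}
Let the cycle start at time $0$. We consider only times $t\leq4\ell W_0$. As long as
\eqref{eq:table} applies, $W$ changes by at most $\epsilon$ per slot, so
$|W-W_0|\leq0.01W_0$. For large $W_0$ it follows that $v<0$ whenever $z=L$ and
$r\geq0$.

\emph{Step 1: the state stays regular while $r\geq0$.} We show by induction that the
state is regular and satisfies
\begin{equation}\label{eq:inv}
r\leq\ell W+4,\qquad v\leq\frac{5\tilde p\ell W_0}{L}+2cL.
\end{equation}
These bounds hold at time $0$. For large $W_0$, together with $r\geq0$, they imply
regularity. Indeed, Lemma~\ref{le:cone} gives $x_i\geq0.99kW_0$, and then
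\eqref{eq:yv} and \eqref{eq:const} give
\[
y_i\geq0.99kW_0-\tfrac12kW_0-2L|\beta|>0.
\]
If $S^0$ is selected, then Rule I, \eqref{eq:u} and $L>4\mu/c$ give
\[
0\geq2u+Lv^+\geq2\tilde p\,(r-\ell W)+\tfrac12Lv^+.
\]
So $r\leq\ell W$ and $v\leq4\tilde p\ell W/L$ before the slot, and \eqref{eq:inv}
holds after it. If $S^1$ or $S^2$ is selected, then $r-\ell W$ decreases. In that case
either $v$ decreases, or $z$ stays at $L$ and $v<0$. This completes the induction.
Steps 2 and 3 show that $r$ stays nonnegative from each slot to the next.

\emph{Step 2: the imbalance builds up.} Let $t_1\geq1$ be the first slot in which
$S^1$ or $S^2$ is selected while $v\leq0$. Before $t_1$ these two vectors are used
only when $v>0$, hence only when $z\geq2L$. So $z$ moves by exactly $\pm L$ in each
slot. Since $z(t)\geq L=z(0)$, at least half of the first $t$ slots use $S^0$, for
every $t\leq t_1$. Therefore
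\[
r(t)\geq r(0)+3\cdot\frac t2-2\cdot\frac t2\geq\frac t2\qquad(t\leq t_1).
\]
By \eqref{eq:inv}, $t_1\leq2.1\ell W_0$.

Rule I gives $u(t_1)\geq0$. Slot $t_1-1$ cannot have used $S^0$, because that requires
$u\leq0$ and strictly lowers $u$. So it used $S^1$ or $S^2$ with $v>0$, and Rule III
gives $v(t_1)>-2cL$. By \eqref{eq:u}, $\tilde p(r-\ell W)\geq-2\mu L$ at time $t_1$.
Also, $v(t_1)\leq0$ means that $cz\leq bW+\mu r$. For large $W_0$ we obtain
\[
0.98\ell W_0\leq r(t_1)\leq1.1\ell W_0,\qquad z(t_1)\leq KW_0.
\]

\emph{Step 3: queue 3 drains and the wasteful vector is used.} At time $t_1$ we have
$v\leq0\leq u$, and $S^0$ is not selected. By Rule III, each decrease of $z$ raises
$u$ and lowers $v$. By Rule I, $S^0$ is then not selected in the next slot either. So
$z$ reaches $L$ within $KW_0/L$ slots. Meanwhile $r$ falls by at most
$2KW_0/L\leq0.08\ell W_0$, and is still at least $0.9\ell W_0$.

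From then on $z=L$, $v<0$ and $u=pr-\mu L$, and $r$ falls by $1$ or $2$ per slot until
$S^0$ is next selected, in slot $t_2$ say. By Rule I,
\[
0<\mu L/p-2\leq r(t_2)\leq\mu L/p.
\]
So a cycle starts at $t_2$, and $t_2\leq t_1+r(t_1)\leq3.2\ell W_0$.

While $z=L$ and $r\geq\ell W_0/2$, we have
$u\geq p\ell W_0/2-\mu L>\epsilon W\ip{\nu}{a}$. By Rule II, the descent of $r$ from
at least $0.9\ell W_0$ to below $0.5\ell W_0$ uses only $S^2$. It takes at least
$0.2\ell W_0$ slots. Hence
\[
W(t_2)-W_0\geq0.2\,\epsilon\ell W_0-4\,\epsilon'\ell W_0=\epsilon\ell W_0/10.\qedhere
\]
\end{proof}

To finish the proof of Theorem~\ref{th:main}, take $X(0)=(W_0a,L)$ with $W_0$ large.
This state is regular, with $u<0$ and $v<0$, so a cycle starts at time $0$. Let $W_n$
be the value of $W$ at the start of cycle $n$, and let $\gamma=\epsilon\ell/10$. By
Lemma~\ref{le:cycle}, $W_{n+1}\geq(1+\gamma)W_n$, and cycle $n$ ends by time
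\[
4\ell\sum_{i\leq n}W_i\leq4\ell(1+1/\gamma)W_n.
\]
During that cycle $X_1$ and $X_2$ are at least $0.99kW_n$. So both grow linearly in
$t$. \qed

\section{Throughput Issues}\label{sec:loss}

The load in Section~\ref{sec:main} is close to capacity. We now determine how far
below capacity instability can occur, if the matrix and the trace are chosen
adversarially.

\begin{theorem}[Systems without Cross-Traffic]\label{th:Q}
Consider the non-idling cone schedule on systems with nonnegative service vectors.
\begin{enumerate}
\item[(a)] For every Stieltjes matrix, it is stable whenever $\rho\in\frac1Q\cR$.
\item[(b)] For $Q\geq6$ and $\theta>1/(Q-4)$, there are a Stieltjes matrix, a system
with three environment states, an initial workload and traces with
$\rho\in\theta\cR$, for which it is unstable under every tie-breaking rule.
\end{enumerate}
\end{theorem}

An $N\times N$ crossbar switch has one queue for each input--output pair. Workloads
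and arrivals are whole packets, and the service vectors are the matchings. The
\emph{load of a port} is the total load of its queues, and $\cR$ is the set where all
port loads are at most $1$.

\begin{theorem}[Crossbar Switches]\label{th:switch}
Consider the non-idling cone schedule on a crossbar switch.
\begin{enumerate}
\item[(a)] For every Stieltjes matrix, it is stable if all port loads are at most $1/2$.
\item[(b)] Let $d\geq2$, $N\geq\binom{2d-1}{d}+4d-2$ and $\theta>d/(2d-1)$. There are
a Stieltjes matrix, an initial workload and a trace with all port loads at most
$\theta$, for which it is unstable under every tie-breaking rule.
\end{enumerate}
\end{theorem}

Since $d/(2d-1)\to1/2$, the constant in (a) cannot be improved. The case $d=2$ gives
$N=9$ and the threshold $2/3$. For $\theta\leq1$, the original cone schedule is stable
in all of these examples, by Theorem~\ref{th:lift}(a).

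\subsection{Proof of the Guarantees}

Suppose that the system is unstable, and take $x$ from Lemma~\ref{le:fluid} with
$g(X)=(\bB X)^+$. Note that $\dot x_q=0$ almost everywhere on $\{x_q=0\}$.

For Theorem~\ref{th:Q}(a), a queue with $\rho_q=0$ has $x_q\equiv0$. If $x\neq0$, then
$g(x)\neq0$ because $\ip{x}{\bB x}>0$, and $g(x)$ is supported on queues with $x_q>0$.
Since $Q\rho\in\cR$, we have $\ip{\sigma}{g(x)}\geq Q\ip{\rho}{g(x)}$. So one of these
queues has $\sigma_q\geq Q\rho_q$, and
\[
\frac{d}{ds}\sum_{q:\rho_q>0}\frac{x_q}{\rho_q}
=\sum_{q:x_q>0}\Big(1-\frac{\sigma_q}{\rho_q}\Big)\leq0.
\]
This forces $x\equiv0$, a contradiction.

Theorem~\ref{th:switch}(a) follows by the argument of \cite{DP} for maximal matchings.
Let $I_i$ and $O_j$ be the row and column sums of $x$. While queue $(i,j)$ is
nonempty, a packet leaves input $i$ or output $j$ in every slot. So $x_{ij}>0$ implies
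$\dot I_i+\dot O_j\leq\frac12+\frac12-1=0$. The derivative of
$\sum_iI_i^2+\sum_jO_j^2$ is $2\sum_{i,j}x_{ij}(\dot I_i+\dot O_j)\leq0$, and again
$x\equiv0$. \qed

\subsection{Steering the Weights}

Both counterexamples use the same device. A queue of negative weight receives only
spare capacity. The amount of spare capacity depends on the timing of other arrivals,
and not just on their rates. An adversary can therefore steer this queue, and with it
the weights of the queues to which it is coupled.

We use three kinds of queues: \emph{main queues} with workload $x$, \emph{modulators}
with workload $z$, and \emph{blockers}. The modulators and blockers together form the
\emph{gate}. All service vectors are nonnegative. Each service set is the product of a
fixed set of main vectors and a set of gate vectors, so the schedule selects the two
factors separately. Each blocker is uncoupled and has diagonal element $1$ in $\bB$.
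Queues that start empty and receive no traffic are treated in the same way, and can be
ignored.

Call the gate \emph{controllable} if there are a frame length $T$ and a constant
$H\geq1$ with the following property, valid while the modulators have negative weights
and sufficiently large workloads. In each frame, by timing the arrivals to the
blockers, we can make each modulator either gain $1$ or lose an amount in $[1,H]$.
These choices can be made independently for the different modulators. They do not
change the fixed amount of work that each queue receives per frame, and their outcome
does not depend on tie-breaking.

\begin{lemma}[Steering]\label{le:steer}
Suppose that the gate is controllable. Let the main load $\rho^{\circ}$ and the main
vectors $S^1,\dots,S^m$ satisfy
\[
\xi=\rho^{\circ}-\frac1m\sum_{j=1}^mS^j>0.
\]
Let $\bB_0$ be a Stieltjes matrix on the main queues and modulators. Suppose that
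there are $z^1,\dots,z^m>0$ such that, at each state $(x,z)=(\xi,z^j)$:
\begin{enumerate}
\item[(i)] every modulator has negative weight under $\bB_0$;
\item[(ii)] $S^j$ is the unique main vector of largest weight under $(\bB_0(x,z))^+$.
\end{enumerate}
Then there are a Stieltjes matrix, an initial workload and a trace with the given
loads, for which every main queue grows linearly under the non-idling cone schedule,
however ties are broken. The initial workloads of the main queues and modulators, and
the main arrivals, can be taken to be integers.
\end{lemma}

\begin{proof}
Multiply the rows and columns of $\bB_0$ that belong to modulators by a constant $L$,
to be chosen below, and put $\zeta=Lz$. The new matrix is Stieltjes. Its main weights,
and the signs of its modulator weights, are those of $\bB_0(x,\zeta)$.

Let $\mathcal Z$ be the convex hull of the $z^j$. By linearity, (i) holds at $(\xi,z)$
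for all $z\in\mathcal Z$. By continuity and homogeneity there is $\alpha>0$, less than
half of every component of $\xi$ and of the $z^j$, with two properties. If
$|x/t-\xi|\leq\alpha$ and $\zeta/t$ is within $\alpha$ of $\mathcal Z$, then all
modulators have negative weight. If also $|\zeta/t-z^j|\leq\alpha$, then $S^j$ is
selected.

\emph{The target path.} Start the clock at a large time $t_0$, and put
$t_n=(1+\gamma)^nt_0$ for a small $\gamma\in(0,1)$. Divide each round $[t_n,t_{n+1}]$
into $m$ equal blocks. Let $\varphi(t_0)=z^m$. On block $j$, let $\varphi$ move
linearly to $z^j$ during the first fraction $\gamma$ of the block, and then stay
there. The path $t\varphi(t)$ is Lipschitz, with a constant $\Lambda$ that depends on
$\gamma$ but not on $t_0$. Set $L=T\Lambda$.

\emph{Tracking it.} Start with $z$ within $1$ of $t_0\varphi(t_0)/L$. In each frame,
raise a modulator if its component of $\zeta-t\varphi(t)$ is negative at the start of
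the frame, and lower it otherwise. Over a frame the target moves by at most $L$. The
component of $\zeta$ moves in the correcting direction by at least $L$ and at most
$HL$. So the error is at most $(H+1)L$ at the start of every frame, and it is bounded
at all times by a constant independent of $t_0$. For large $t_0$ this gives
$|\zeta/t-\varphi(t)|\leq\alpha$, and the modulator workloads are large. The recursion
does not involve the main queues, so it fixes the trace of the gate in advance.

\emph{The main queues.} Start with $x$ within $1$ of $\xi t_0$, and keep the
cumulative main arrivals within $1$ of $\rho^{\circ}(t-t_0)$. Suppose that
$|x/t-\xi|\leq\alpha$ has held in all slots before $t$. Then the gate has behaved as
planned. Also, no main service has been lost for lack of work, since $t_0$ is large.
The vector $S^j$ has been used throughout each block $j$, apart from its initial
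fraction $\gamma$. These initial fractions and the unfinished round last at most
$2\gamma t$ in total. Rounding to slots costs a bounded amount per block. Hence
\[
|x(t)-\xi t|\leq D\Big(\gamma t+\frac{\log t}{\log(1+\gamma)}+1\Big),
\]
where $D$ depends only on $m$ and the main vectors. Choose $\gamma<\alpha/(2D)$, which
fixes $L$, and then choose $t_0$ large. The right side is then at most $\alpha t$. By
induction, $|x(t)/t-\xi|\leq\alpha$ for all $t\geq t_0$, so $x(t)\geq\xi t/2$.
\end{proof}

Below, work is \emph{presented} in a slot if it arrives at the end of the preceding
slot. For the first slot, it is part of the initial workload.

\subsection{Proof of Theorem~\ref{th:Q}(b)}

Let $m=Q-4\geq2$ and $s=1/\theta<m$. We use main queues $0,1,\dots,m$, two modulators
and one blocker.

\emph{The gate.} The environment runs through the states $1,2,3$ in each frame of
three slots. In state $i\in\{1,2\}$ the gate can serve either the blocker at rate $1$
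or modulator $i$ at rate $2m$. In state $3$ it can serve the blocker at rate $2m$. It
can also idle in every state.

Each modulator receives one unit per frame, and the blocker receives two. The
blocker's unit $i$ is presented either in slot $i$ or in slot $3$ of the frame. It has
positive weight, so it is served at once. Modulator $i$ gains $1$ in the first case,
and loses $2m-1$ in the second. Thus the gate is controllable. Its three queues have
loads at most $2/3$, and they can simultaneously be given average service $2m/3$ each.
So the gate can carry $s$ times its load.

\emph{The main queues.} For a small $\eta>0$, let $\rho^\circ_0=1$ and
\[
\rho^\circ_q=1+\eta\big(\tfrac12+2(m+1)q-q^2\big),\qquad q=1,\dots,m.
\]
For $j=1,\dots,m$, let $S^j$ serve queue $j$ alone at rate $m$. The main vectors are
the $S^j$, the vector $s\rho^\circ$, and their sub-vectors. Then $s\rho\in\cR$, that
is, $\rho\in\theta\cR$. Also $\xi_0=1$ and $\xi_q=\rho^\circ_q-1>0$ for $q\geq1$.

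\emph{The matrix.} Let $\bB_0$ be the symmetric matrix of the quadratic form
\[
\sum_{q=1}^m\big[x_q^2-2x_q(z_1+qz_2)\big]+G(z_1^2+z_2^2)
-2G(m+1)^2(\eta x_0)(z_1+z_2)+G'(\eta x_0)^2.
\]
Choose $G$ so large that the form is positive-definite on $\{x_0=0\}$. Then choose
$G'$ so large that it is positive-definite. Both constants can be chosen independently
of $\eta$, and $\bB_0$ is Stieltjes.

Put $z^j=\eta\,\big(j^2,\ 2(m+1-j)\big)>0$. At $(\xi,z^j)$, the weight of modulator
$i$ is at most $G\big(z^j_i-\eta(m+1)^2\big)<0$, so (i) holds. The weight of queue $0$
is at most $G'\eta^2$. The weight of queue $q\geq1$ is
\[
\xi_q-z^j_1-qz^j_2=\eta\big(\tfrac12-(q-j)^2\big),
\]
which is positive only for $q=j$. After taking positive parts, $S^j$ has weight
$m\eta/2$, and every other main vector has weight at most
\[
s\big(\rho^\circ_j\eta/2+G'\eta^2\big)=s\eta/2+O(\eta^2).
\]
Since $s<m$, (ii) holds for small $\eta$, and Lemma~\ref{le:steer} applies. \qed

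\subsection{Proof of Theorem~\ref{th:switch}(b)}

Let $m=2d-1$ and $N_0=\binom{m}{d}$. The main queues use $N_0$ inputs and $N_0$
outputs. The gate uses another $2m$ of each, so on the queues that carry traffic the
service set is a product.

\emph{The gate.} There are $m$ modulators. Each has its own inputs $i,i'$ and outputs
$o,o'$. The modulator is the queue $(i,o)$, and its blockers are $(i,o')$ and
$(i',o)$. A frame has $2m$ slots, during which the modulator receives one packet. The
first blocker is presented with a packet in each odd slot. The second is presented
with one either in each even slot or in each odd slot.

The blockers do not conflict, so their packets are served at once. By maximality, the
modulator is served exactly when both blockers are empty. It gains $1$ in the first
case, and loses $m-1$ in the second. Thus the gate is controllable, and its port loads
are at most $\frac12+\frac1{2m}=d/m$.

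\emph{The main queues.} Label the inputs by the $(d-1)$-subsets $U$ of
$\{1,\dots,m\}$, and the outputs by the $d$-subsets $V$. The main queues are the edges
$f=(U,V)$ with $U\subset V$. Every port lies on $d$ of them. Give $f$ the color
$\chi(f)$, the single element of $V\setminus U$.

The edges of color $j$ form a matching $S^j$. No main edge $(U,V)$ can be added to it.
Indeed, if $j\notin U$ then input $U$ is matched, and if $j\in U$ then output $V$ is
matched. (For $d=2$ the graph is the hexagon of \cite{DW}. For $d=3$ it is the
Desargues graph, which appears in \cite{Bi}.)

Give each main queue the load $(1+\eta)/m$, where $\eta>0$ satisfies
$d(1+\eta)/m\leq\theta$. Every component of $\xi$ then equals $\bar\xi=\eta/m$.

\emph{The matrix.} Let $\kappa=1/(4N_0)$, and let $\bB_0$ be the Stieltjes matrix of
the form
\[
\sum_f\big[(x_f-z_{\chi(f)})^2+\kappa z_{\chi(f)}^2\big].
\]
Put $z^j_j=\bar\xi/2$, and $z^j_i=\bar\xi/(1+2\kappa)$ for $i\neq j$. At $(\xi,z^j)$,
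the weight of modulator $i$ is a positive multiple of $(1+\kappa)z^j_i-\bar\xi<0$, so
(i) holds.

Edges of color $j$ have weight $\bar\xi/2$. All other edges have positive weight less
than $2\kappa\bar\xi$, so their total in any matching is less than
$2\kappa N_0\bar\xi=\bar\xi/2$. A matching that omits an edge of $S^j$ is therefore
lighter than $S^j$, and a matching that contains $S^j$ equals it. So (ii) holds, and
Lemma~\ref{le:steer} applies. \qed

\section{Conclusions and Further Research}\label{sec:end}

On three or more queues, the universal stability of a non-diagonal cone schedule
depends on its idling. If the spare capacity is used, the worst-case guarantee without
cross-traffic falls to about $1/Q$ of the stability region, and to one half in
crossbar switches. A designer who wants both coupled priorities and full use of the
servers can use the lifted weights $w(X)$, at the cost of solving a convex quadratic
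program.

Three questions remain. First, Theorem~\ref{th:Q} leaves the worst-case fraction
between $1/Q$ and $1/(Q-4)$, and we do not know the exact fraction for a given
non-diagonal matrix. Second, we do not know the smallest crossbar in which instability
can occur. Third, our unstable examples are deterministic, and those of
Section~\ref{sec:loss} rely on the timing of arrivals. We have not determined how much
throughput can be lost when arrivals are independent across slots.

\end{document}
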